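\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{One Fluid Antenna Inverts a Wideband Channel:\\ The Optimal Port Gain in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fluid antenna radiates from one of $U$ ports at a time. In wideband over-the-air federated learning, that port must serve $F$ subcarriers at once, and model coordinates on faded subcarriers are usually discarded. We determine how much the ports can help under independent Rayleigh fading across subcarriers. If the port is fixed during each OFDM symbol and $\ln U=o(F/\ln F)$, no code obtains an asymptotic power gain over an unfaded channel. The answer changes if the port may be switched at every time sample. We prove that, with uncorrelated ports, a single antenna can deliver any prescribed vector exactly on all $F$ subcarriers, using $(1+o(1))/\ln U$ times the energy that an unfaded channel would need. This holds whenever $F\to\infty$ and $\ln U/\ln\ln F\to\infty$, and $O(\ln^6F)$ ports suffice for any fixed gain. The resulting aggregation error is asymptotically optimal among all codes, including the leading constant. For arbitrary port correlation, we also find the exact gain in the power-limited regime. The inversion theorem rests on a multiscale use of the solution of the Kadison--Singer problem.
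\end{abstract}

\section{Introduction}

In federated learning (FL), a server repeatedly averages the model updates of many devices. Over-the-air computation (AirComp) lets the radio channel form this average, provided that each device first undoes its own fading. Undoing Rayleigh fading takes infinite mean energy. Broadband systems therefore drop the coordinates that fall on weak subcarriers \cite{ZWH,AG}.

A fluid antenna system (FAS) \cite{FAS} offers another remedy, which is to move to a better port. In a narrowband channel, the best of $U$ uncorrelated ports has a power gain of about $\ln U$. Park and Seo \cite{PS} brought this idea to wideband FL. Their devices select one port per OFDM symbol, either to reduce the inversion energy or to retain more coordinates. Their simulations improve with $U$, but their final convergence bound depends on $U$ only through a factor between $1$ and $2$.

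This leaves two questions. How much are $U$ ports worth when a single antenna must serve $F$ subcarriers? And must one choose between low noise and complete updates?

We show that both answers depend on how often the port is switched. One choice per symbol yields no asymptotic gain over an unfaded channel unless $U$ is nearly exponential in $F$. One choice per sample, made as a function of the update, recovers the whole narrowband gain and drops nothing. It needs no additional radio chain and no additional channel use.

\subsection{Related Works}

\textbf{Fluid Antennas in AirComp and FL}\quad
For narrowband channels, \cite{Ahm,Pak} derive the distribution of the aggregation error under strongest-port selection. Wideband designs optimize antenna positions that are shared by all subcarriers, for communication \cite{ZMXZ}, for spatial equalization with several antennas \cite{Dong}, and for AirComp \cite{XLZ}. Switching at every channel use is assumed in fast fluid antenna multiple access \cite{FAMA} and in spatial modulation \cite{SM}, where it avoids interference or carries index bits. To our knowledge, no earlier work proves that switching inverts a wideband channel with a power gain, or determines the optimal gain over all codes.

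\textbf{Selection of Vectors}\quad
Our main tool is the theorem of Marcus, Spielman and Srivastava \cite{MSS}. Bownik and Londner \cite{BL} used it to select one vector from each of many groups so that the selection is well conditioned. Lemma~\ref{lem:select} is a variant of their argument. Such results produce far fewer vectors than the dimension, whereas exact inversion needs a square system. Reducing a residual with one column per group is the idea behind the sparse regression encoder of \cite{VST}, which has independent columns and leaves a positive distortion. Here the $F$ columns of a port are shifts of one impulse response, and the distortion must be zero. Lemma~\ref{lem:order} is a one-sided restricted isometry estimate of the type in \cite{RV}. Our converse uses Gaussian transport \cite{Tal}, which was applied to relay channels in \cite{BWO}.

\subsection{Contribution and Organization}

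\begin{itemize}
\item We prove a converse for all codes, all port correlations and all restrictions on switching (Theorem~\ref{thm:converse}).
\item We give an explicit switching rule that attains the converse in the power-limited regime, for every port correlation (Theorem~\ref{thm:matched}).
\item As our main result, we prove that exact inversion is possible with gain $(1-o(1))(\ln U-6\ln\ln(FU))$ (Theorem~\ref{thm:exact}).
\item We deduce the asymptotically optimal aggregation error, both for uncorrelated ports and for the correlated model of \cite{PS}, and a learning bound with no truncation term (Corollaries~\ref{cor:opt} and~\ref{cor:fl}).
\end{itemize}

Section II gives the background and the model. Section III states the results, Section IV evaluates the closed-form bounds, and Section V concludes. The longer proofs are in the appendices.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$, and $\odot$ is the entrywise product. The Euclidean and operator norms are $\|\cdot\|$, and the Hilbert--Schmidt norm is $\|\cdot\|_\HS$. A matrix $A$ has adjoint $A^*$, pseudoinverse $A^+$ and range $\ran A$. The matrix $[A;B]$ has $A$ above $B$. The orthogonal projection onto $\cW$ is $\Pi_\cW$. The unitary $F\times F$ Fourier matrix is $\Phi$, its columns are $\phi_n$, and $\Phi_\cT$ consists of the columns indexed by $\cT$.

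\section{Preliminaries}

\subsection{Theoretical Background}

We use the following published results.

\noindent\textbf{(F1)} \cite[Theorem 1.4]{MSS} Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\E v_iv_i^*\preceq aI$ and $\E\|v_i\|^2\le b$. Then some outcome satisfies $\|\sum_iv_iv_i^*\|\le(\sqrt a+\sqrt b)^2$. (The original statement has $\sum_i\E v_iv_i^*=I$. Rescale and add short deterministic vectors to obtain this form.)

\noindent\textbf{(F2)} \cite{Tropp} Let $B_f$ be $d_1\times d_2$ matrices such that $\|\sum_fB_fB_f^*\|$ and $\|\sum_fB_f^*B_f\|$ are at most $\sigma^2$. For independent $\gamma_f\sim\CN(0,1)$,
\[
\Pr\Big[\Big\|\sum_f\gamma_fB_f\Big\|^2\ge x\Big]\le(d_1+d_2)e^{-x/(2\sigma^2)}.
\]

\noindent\textbf{(F3)} \cite{Tropp} Let $S_u$ be independent $d\times d$ matrices with $0\preceq S_u\preceq bI$. Then $\Pr[\|\sum_uS_u\|\ge x]\le d\,2^{-x/b}$ for $x\ge6\|\sum_u\E S_u\|$.

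\noindent\textbf{(F4)} \cite{Tal} A random vector $y\in\C^d$ can be coupled with $g\sim\CN(0,I)$ so that $\E\|y-g\|^2$ is at most the relative entropy of the law of $y$ with respect to that of $g$.

\subsection{System Model}

There are $M$ devices, each with one radio chain and $U$ ports. For a given device and OFDM symbol, let $h_u\in\C^F$ be the frequency response of port $u$. As in \cite{PS}, subcarriers fade independently: the vectors $(h_{u,f})_{u\in[U]}$, $f\in[F]$, are independent $\CN(0,\Sigma)$, where $\Sigma$ has unit diagonal. The channels of different devices are independent, and each device knows its own. The narrowband selection gain is
\[
\Gamma=\E\max_u|h_{u,1}|^2\le\int_0^\infty\min\{1,Ue^{-x}\}\,dx=1+\ln U .
\]

A device sends time samples $x\in\C^F$ and radiates sample $n$ from port $s_n$. The cyclic prefix repeats both the samples and their ports. We call $s\in[U]^F$ the \emph{pattern}. By linearity, the device contributes $A_sx$ to the received subcarriers, where
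\[
A_s=[a_{1,s_1},\dots,a_{F,s_F}],\qquad a_{n,u}=h_u\odot\phi_n\sim\CN(0,I/F).
\]
The server receives $y=\sum_mA_{m,s_m}x_m+w$ with $w\sim\CN(0,N_0I)$. A constant pattern gives $A_sx=h_u\odot\Phi x$, which is the system of \cite{PS}. The model is in discrete time and treats switching as ideal.

The hardware permits a nonempty set $\cS\subseteq[U]^F$ of patterns. The updates $\Delta_m\in\C^{NF}$ are sent in $N$ symbols. They are independent of the channels and may have any joint law with $\E\|\Delta_m\|^2\le1$. A \emph{code} consists of arbitrary, possibly randomized, encoders and a decoder. Under every such law, each device must spend mean energy at most $NP$. Define
\[
D_\cS=\inf_{\text{codes}}\ \sup_{\text{laws}}\ \E\Big\|\hat\Delta-\frac1M\sum_m\Delta_m\Big\|^2,
\qquad \rho=\frac{M^2P}{FN_0},
\]
and write $D$ when all patterns are permitted. Over an unfaded channel of unit gain, plain analog transmission has error $1/\rho$. We measure gains against this value.

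\section{Over-the-Air Federated Learning with Per-Sample Port Switching}

\subsection{Operational Structure}

Both of our schemes map each block $\Delta\in\C^F$ of an update to a pair $(s,x)$ with $\E\|x\|^2\le\|\Delta\|^2/G$, for some gain $G$. The device sends $\sqrt{NPG}\,x$ with pattern $s$, which meets the power constraint. The server divides the received signal by $M\sqrt{NPG}$. It obtains the average of the vectors $A_sx$, plus independent Gaussian noise whose energy over the $N$ blocks is
\begin{equation}\label{eq:noise}
\frac{NFN_0}{M^2NPG}=\frac1{\rho G}.
\end{equation}
The server needs to know neither the channels nor the patterns.

\subsection{Converse Analysis}

For $g\sim\CN(0,I_F)$ independent of the channel, put $G_\cS=F^{-1}\E\max_{s\in\cS}\|A_s^*g\|^2$.

\begin{theorem}\label{thm:converse}
For all system parameters,
\begin{equation}\label{eq:converse}
D_\cS\ge\frac1{(1+\sqrt{\rho G_\cS})^2},\qquad
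G_\cS\le\min\Bigg\{\Gamma,\ \bigg(1+\sqrt{\frac{(1+\ln F)\ln|\cS|}{F}}\bigg)^2\Bigg\}.
\end{equation}
This remains true if the devices cooperate, receive causal feedback, and share all channel states with the server in advance.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:converse}.\end{IEEEproof}

Per-symbol selection has $|\cS|=U$, so $G_\cS\le1+o(1)$ when $\ln U=o(F/\ln F)$. Such selection can reduce the cost of fading, but no code makes it asymptotically better than an unfaded channel as $\rho\to\infty$. With at most $n_{\rm sw}$ switches per symbol, $|\cS|\le U(FU)^{n_{\rm sw}}$. If $U$ is polynomial in $F$, a fixed gain above $1$ therefore needs $n_{\rm sw}=\Omega(F/\ln^2F)$.

\subsection{Optimal Antenna Port Selection}

The definition of $G_\cS$ suggests choosing, at each sample, the port best aligned with the update:
\begin{equation}\label{eq:rule}
s_n\in\arg\max_u|a_{n,u}^*\Delta|,\qquad x_n=a_{n,s_n}^*\Delta/\Gamma,
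\end{equation}
with ties broken by index. This takes one Fourier transform per port.

\begin{theorem}\label{thm:matched}
For every $F$ and $\Sigma$, rule \eqref{eq:rule} gives $\E[A_sx]=\Delta$ and $\E\|x\|^2=\|\Delta\|^2/\Gamma$. Hence
\[
D\le\frac1{\rho\Gamma}+\frac{c(F,\Sigma)}M
\]
for a finite constant $c(F,\Sigma)$. In particular, for fixed $F$ and $\Sigma$, we have $\rho D\to1/\Gamma$ if $\rho\to\infty$ and $\rho/M\to0$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:matched}.\end{IEEEproof}

The second term appears because \eqref{eq:rule} inverts the channel only on average. At fixed power, $\rho$ grows as $M^2$, so this term dominates the bound in a large network. Our main theorem removes it. Define the energy of exact inversion by
\[
\cE(\Delta)=\min\{\|x\|^2:\ s\in[U]^F,\ A_sx=\Delta\}.
\]

\begin{theorem}\label{thm:exact}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $\Sigma=I$, $U\ge3$ and
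\[
\Lambda=\ln U-6\ln\ln(FU).
\]
If $\min\{F,\Lambda\}\ge C_\varepsilon$, then for every fixed $\Delta\in\C^F$,
\begin{equation}\label{eq:main}
\E\,\cE(\Delta)\le\frac{1+\varepsilon}{\Lambda}\|\Delta\|^2 .
\end{equation}
The same bound holds for $\cE(\Delta)$ itself with probability at least $1-(FU)^{-5}$. Consequently, $D\le(1+\varepsilon)/(\rho\Lambda)$ for all $M$, $N$, $P$ and $N_0$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

The proof assigns ports in $O(\ln F)$ stages, each treating a fixed fraction of the remaining samples. As the system approaches a square one, its conditioning worsens by a bounded factor per stage. Meanwhile, the choice of ports divides the squared residual by a factor of order $\Lambda$ per stage. The costs of the corrections therefore form a convergent geometric series.

Thus any fixed gain is available with $O(\ln^6F)$ ports, whereas per-symbol selection needs $\exp(\Omega(F/\ln F))$ ports for a gain above $1$. With more ports, the result extends to the correlated model of \cite{PS,FAS} with normalized aperture $W$:
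\begin{equation}\label{eq:corr}
h_u=\sqrt{1-\mu_u^2}\,\zeta_u+\mu_u\zeta_1,\qquad \mu_u=J_0\Big(\frac{2\pi W(u-1)}{U-1}\Big),
\end{equation}
where the $\zeta_u$ are independent $\CN(0,I_F)$ and $J_0$ is the Bessel function.

\begin{corollary}\label{cor:opt}
Let $F\to\infty$, and assume either
\begin{enumerate}
\item[(a)] $\Sigma=I$ and $\ln U/\ln\ln F\to\infty$, or
\item[(b)] model \eqref{eq:corr} with fixed $W\ge0.39$, and $\ln U/\ln F\to\infty$.
\end{enumerate}
If $\rho$ stays bounded away from zero, then, uniformly in $M$ and $N$,
\[
D=\frac{1+o(1)}{\rho\ln U}=(1+o(1))\frac{FN_0}{M^2P\ln U},
\]
and exact inversion attains this value.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:cor}.\end{IEEEproof}

\subsection{Convergence Analysis}

Let the loss $L$ on $\mathbb R^{2NF}\cong\C^{NF}$ be the average of the local losses. Assume that it is $\kappa$-smooth and bounded below by $L^*$. In each round, the devices compute conditionally independent, unbiased local gradients with variance at most $\sigma^2$ and second moment at most $\beta^2$. They divide these by $\beta$ and send them by exact inversion over fresh channels. The server rescales its estimate and takes a gradient step of size $\lambda$, producing iterates $\theta^t$.

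\begin{corollary}\label{cor:fl}
Under the hypotheses of Theorem~\ref{thm:exact}, if $0<\lambda\le1/\kappa$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla L(\theta^t)\|^2\le\frac{2(L(\theta^1)-L^*)}{\lambda T}+\lambda\kappa\nu,\qquad
\nu=\frac{\sigma^2}M+\frac{(1+\varepsilon)\beta^2FN_0}{M^2P\Lambda}.
\]
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:noise} and \eqref{eq:main}, the server's estimate of $\nabla L(\theta^t)$ is unbiased and has variance at most $\nu$. As in \cite{GL}, smoothness gives $\E L(\theta^{t+1})\le\E L(\theta^t)-\frac\lambda2\E\|\nabla L(\theta^t)\|^2+\frac12\kappa\lambda^2\nu$. Sum over $t$.
\end{IEEEproof}

\section{Numerical Results}

The table evaluates the closed-form gains for $U=100$ uncorrelated ports. No simulation is involved.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $F=64$ & $F=1024$ & $F=4096$\\
\hline
Per-symbol selection, upper bound \eqref{eq:converse} & 2.59 & 1.42 & 1.22\\
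Per-sample switching, gain $\Gamma$ of Theorem~\ref{thm:matched} & 5.19 & 5.19 & 5.19\\
\hline
\end{tabular}
\end{center}
The constants in Theorem~\ref{thm:exact} are very large, and that theorem makes no claim at these sizes.

\section{Conclusion}

Under per-symbol selection, the narrowband gain of a fluid antenna disappears as the band widens. Under per-sample switching, one antenna recovers that gain while delivering every coordinate exactly, and no code does asymptotically better. We have not shown that a bounded number of ports gives bounded inversion energy, and we have not treated correlated subcarriers. Theorem~\ref{thm:exact} is also an existence result. Polynomial-time algorithms for Kadison--Singer signings are now known \cite{EJ}, but Lemma~\ref{lem:select} uses the sharp constant in (F1), so they do not apply directly.

\appendices

\section{Useful Lemmas}

The first lemma fixes the order in which samples receive their ports. The set $R_k$ will consist of the last $k$ samples treated.

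\begin{lemma}\label{lem:order}
There is an absolute $C_1\ge1$ such that, for every $F$, there are sets $R_1\subset\dots\subset R_F=[F]$ with $|R_k|=k$ and
\[
\|\Phi_{R_k}^*\diag(\omega)\Phi_{R_k}\|\le C_1\frac kF\ln^3(3F)
\]
for all $k$ and all $\omega\in[0,1]^F$ with $\sum_f\omega_f\le k$.
\end{lemma}
\begin{proof}
Put $l=\ln(3F)$. By convexity, it suffices to treat the case where $\omega$ is the indicator of at most $k$ subcarriers. We must then show that $\sum_{n\in R_k}|\psi_n|^2\le C_1kl^3$ whenever $\psi=\sqrt F\Phi^*z$ and $z$ is a unit vector with at most $k$ nonzero entries. Note that $\|\psi\|^2=F$ and $|\psi_n|\le\sqrt k$.

Fix $k$ and $a\in\{1,2,4,\dots\}$ with $a\le\sqrt k$. We use Maurey's sampling argument. The vector $\psi$ is a convex combination of the $4F$ vectors $\pm\sqrt{2k}\chi$ and $\pm i\sqrt{2k}\chi$, where $\chi$ ranges over the columns of $\sqrt F\Phi^*$. Let $\tilde\psi$ average $j=\lceil16kl/a^2\rceil$ independent draws from this combination. By Hoeffding's inequality, $\|\tilde\psi-\psi\|_\infty\le a$ except with probability $4Fe^{-ja^2/(8k)}<1$. For such a $\tilde\psi$, the set $S=\{n:|\tilde\psi_n|\ge2a\}$ satisfies
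\[
\{n:|\psi_n|\ge3a\}\subseteq S\subseteq\{n:|\psi_n|\ge a\},
\]
so $|S|\le F/a^2$. As $z$ varies, at most $(4F)^j\le\exp(34kl^2/a^2)$ such sets occur.

Take the $R_k$ from a uniformly random ordering of $[F]$. For each of these sets, $|S\cap R_k|$ is hypergeometric with mean at most $k/a^2$. Hence $\Pr[|S\cap R_k|\ge x]\le2^{-x}$ for $x=60kl^2/a^2$. A union bound over the sets and the at most $F^2$ pairs $(k,a)$ totals at most $F^2e^{-7l}<1$. So some ordering satisfies
\[
|\{n\in R_k:|\psi_n|\ge3a\}|\le60kl^2/a^2\quad\text{for all }k,a,z.
\]
The entries with $|\psi_n|<3$ contribute at most $9k$ to the sum. Each of the at most $2l$ ranges $3a\le|\psi_n|<6a$ contributes at most $2160kl^2$.
\end{proof}

Recall that the Gram matrix of vectors $v_i$ has the same norm as $\sum_iv_iv_i^*$.

\begin{lemma}\label{lem:select}
Let $r$ be a positive multiple of $16$. For $n\in\cT$ and $i\in[r]$, let $v_{n,i}=[p_{n,i};p'_{n,i}]$ with $\|p_{n,i}\|=1$ and $\|p'_{n,i}\|\le1/8$. Suppose that $\|\sum_{n,i}v_{n,i}v_{n,i}^*\|\le2^{-16}r$. Then one index can be chosen for each $n$ so that the chosen $v$'s have Gram matrix at most $\frac{17}{16}I$, and the chosen $p$'s have Gram matrix at least $\frac34I$.
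\end{lemma}
\begin{proof}
For each $n$, split $[r]$ into $16$ equal parts and draw one vector uniformly from each part. Apply (F1) with $a=2^{-12}$ and $b=65/64$. This leaves $16$ vectors for each $n$, with joint Gram matrix at most $(\frac1{64}+\sqrt{65/64})^2I\preceq\frac{17}{16}I$.

Let $H$ be the Gram matrix of their $p$-parts. The matrix $\frac{17}{16}I-H$ is positive semidefinite, has diagonal $\frac1{16}$, and has norm at most $\frac{17}{16}$. Write it as the Gram matrix of new vectors, and draw one of the $16$ new vectors uniformly for each $n$. By (F1) with $a=17/256$ and $b=1/16$, some choice gives a principal submatrix of norm at most $(\sqrt{17}/16+1/4)^2<5/16$. The corresponding submatrix of $H$ is at least $\frac34I$.
\end{proof}

From now on, $U\ge3$, $\ell=\ln(FU)$ and $\alpha=2^{-30}$. Call $(q,\cZ,Y)$ \emph{$k$-admissible} if $q\in\C^F$ is a unit vector, $\cZ\subseteq q^\perp$ is a subspace of dimension $k-1$, and $Y$ is a matrix with $F$ columns and at most $2F$ rows such that
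\[
Yq=0,\qquad\|Y\|_\HS^2\le F,\qquad\|Y\|^2\le F/k .
\]
The next lemma describes one stage. It aligns the new columns with $q$, while its other two bounds do not depend on the strength $\tau$ of the alignment.

\begin{lemma}\label{lem:stage}
There is an absolute $C_2$ with the following property. Fix a $k$-admissible triple, a number $\tau\ge1$, and $\cT\subseteq R_k$ of size $t=\lceil\alpha k\rceil$. Consider $V\le U$ independent ports, where $\bar V:=Ve^{-\tau}\ge C_2\ell^5$. With probability at least $1-(FU)^{-6}$, one of these ports can be assigned to each $n\in\cT$ so that $A=[a_{n,s_n}]_{n\in\cT}$ satisfies
\begin{equation}\label{eq:stage}
\|A^*q\|^2\ge\frac{t\tau}F,\qquad
\frac{k-1}{32F}I\preceq A^*\Pi_\cZ A\preceq\frac{5k}FI,\qquad
\|YA\|^2\le272 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: candidates.} Accept a column $a=a_{n,u}$ if
\[
F|q^*a|^2\ge\tau,\qquad\frac{k-1}{16}\le F\|\Pi_\cZ a\|^2\le4(k-1),\qquad\|Ya\|^2\le4 .
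\]
The first condition has probability $e^{-\tau}$. It is independent of the others because $\Pi_\cZ q=0$ and $Yq=0$. Each of the two upper bounds fails with probability at most $1/4$, by Markov's inequality. The variable $F\|\Pi_\cZ a\|^2$ is a sum of $k-1$ independent unit exponentials. Its lower bound is automatic for $k=1$, and otherwise fails with probability at most $(e/16)^{k-1}<1/4$. Thus $a$ is accepted with probability at least $e^{-\tau}/4$.

Except with probability $Fe^{-\bar V/32}$, every $n\in\cT$ therefore has at least $\bar V/8$ accepted columns. If $t=1$, any accepted column satisfies \eqref{eq:stage}. So assume $t\ge2$, which implies $k\ge2$ and $t\le2\alpha k$. For each $n$, keep $r=16\lfloor\bar V/128\rfloor\ge\bar V/16$ accepted columns.

\emph{Step 2: their joint norm.} Put $Q=[\sqrt{F/k}\,\Pi_\cZ;Y]$. Then $Qq=0$, $\|Q\|_\HS^2\le2F$ and $\|Q\|^2\le2F/k$. Columns of the same port are dependent, so we group them:
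\[
S_u=\sum_{n\in\cT}\mathbf 1\{F|q^*a_{n,u}|^2\ge\tau\}\,Qa_{n,u}a_{n,u}^*Q^* .
\]
The $S_u$ are independent. Since $Qa_{n,u}$ is independent of $q^*a_{n,u}$, we have $\E S_u=e^{-\tau}(t/F)QQ^*$. Hence $\|\sum_u\E S_u\|\le4\alpha\bar V$.

Also $\|S_u\|\le\|Q\diag(h_u)\Phi_\cT\|^2$. The matrix on the right is a Gaussian series in the $h_{u,f}$. If $Q_f$ denotes column $f$ of $Q$, its two variance matrices are
\[
(t/F)QQ^*\qquad\text{and}\qquad\Phi_\cT^*\diag(\|Q_f\|^2)\Phi_\cT .
\]
The first has norm at most $2$. The second has norm at most $2C_1\ell^3$, by Lemma~\ref{lem:order} with $\omega_f=k\|Q_f\|^2/(2F)$. By (F2), all the $S_u$ have norm at most $b=40C_1\ell^4$, except with probability $4FUe^{-10\ell}$. Applying (F3) to $S_u\mathbf 1\{\|S_u\|\le b\}$ gives
\[
\Big\|\sum_uS_u\Big\|\le24\alpha\bar V,
\]
except with further probability $3F\,2^{-24\alpha\bar V/b}$. For large $C_2$, the three failure probabilities total at most $(FU)^{-6}$.

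\emph{Step 3: selection.} For a kept column $a$, put $p=\Pi_\cZ a/\|\Pi_\cZ a\|$ and $p'=Ya/16$. Then $\|p'\|\le1/8$. Moreover, $p$ equals $\sqrt{F/k}\,\Pi_\cZ a$ times a scalar whose square is at most $16k/(k-1)\le32$. The Gram matrix of the vectors $[p;p']$ is the sum of the Gram matrices of the two parts. Its norm is therefore at most
\[
33\Big\|\sum_uS_u\Big\|\le33\cdot24\cdot16\,\alpha r\le2^{-16}r .
\]
Apply Lemma~\ref{lem:select} and undo the normalizations. The eigenvalues of $A^*\Pi_\cZ A$ lie between $\frac34\cdot\frac{k-1}{16F}$ and $\frac{17}{16}\cdot\frac{4k}F$, and $\|YA\|^2\le256\cdot\frac{17}{16}=272$. The bound on $\|A^*q\|$ follows from acceptance.
\end{proof}

For an injective matrix $B\in\C^{F\times(F-k)}$, define
\[
\xi(B)=1+\frac1F\|B^+\|_\HS^2+\frac kF\|B^+\|^2,
\]
with $\xi=1$ for the empty matrix. The matrix $B^+/\sqrt{\xi(B)}$ satisfies both norm conditions of $k$-admissibility.

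\begin{lemma}\label{lem:update}
Let $\cW=(\ran B)^\perp$, and suppose that $X=\Pi_\cW A$ is injective. Then $[B,A]$ is injective and
\begin{equation}\label{eq:update}
[B,A]^+=[B^+;0]+E,\qquad E=[-B^+A;I]\,X^+ .
\end{equation}
If also $\|B^+A\|^2\le544\,\xi(B)$ and $\|X^+\|^2\le64F/k$, then
\begin{equation}\label{eq:growth}
\|E\|^2\le2^{16}\xi(B)F/k,\qquad\xi([B,A])\le2^{18}\xi(B).
\end{equation}
\end{lemma}
\begin{proof}
We have $X^+=X^+\Pi_\cW$, so $X^+B=0$ and $X^+A=I$. Thus the right side of \eqref{eq:update} is a left inverse of $[B,A]$. It vanishes on $(\ran[B,A])^\perp$, so it is the pseudoinverse. Next, $\|E\|^2\le545\cdot64\,\xi(B)F/k$. Since $E$ has rank at most $k$, we also have $\xi([B,A])\le2\xi(B)+4(k/F)\|E\|^2$. These two bounds give \eqref{eq:growth}.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Put $d=NF$. Let $y\in\C^d$ have finite second moment and finite differential entropy $\mathsf h(y)$. Its relative entropy with respect to $\CN(0,I)$ is $\E\|y\|^2+d\ln\pi-\mathsf h(y)$. So (F4) gives a coupling with $2\operatorname{Re}\E g^*y\ge d+\mathsf h(y)-d\ln\pi$. Apply this to the multiple of $y$ that has entropy $d\ln(\pi e)$. We obtain a coupling with
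\begin{equation}\label{eq:transport}
\operatorname{Re}\E g^*y\ge d\,(\pi e)^{-1/2}e^{\mathsf h(y)/(2d)} .
\end{equation}

Fix a code, and give all devices the same update $\Delta\sim\CN(0,I_d/d)$. Let $y$ be the whole received signal. Let $\Omega$ consist of all channels and all randomness of the code, and put $\mathcal I=I(\Delta;y\mid\Omega)$. By the chain rule, $\mathsf h(y\mid\Delta,\Omega)=d\ln(\pi eN_0)$, even with feedback.

Use \eqref{eq:transport} conditionally on $\Omega$, and draw the remaining variables from their conditional law given $(\Omega,y)$. The resulting $g$ is standard Gaussian and independent of $\Omega$. By Jensen's inequality,
\[
\operatorname{Re}\E g^*y\ge d\sqrt{N_0}\,e^{\mathcal I/(2d)} .
\]
For each device and each block $g^i$ of $g$, we have $|(g^i)^*A_sx|\le\|x\|\max_{s'\in\cS}\|A_{s'}^*g^i\|$. Cauchy--Schwarz therefore gives
\[
\operatorname{Re}\E g^*y\le M\sqrt{NP\cdot NFG_\cS}+d\sqrt{N_0}=d\sqrt{N_0}\,\big(1+\sqrt{\rho G_\cS}\big).
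\]
By the Gaussian rate--distortion bound, the error is at least $e^{-\mathcal I/d}$. This proves the first inequality in \eqref{eq:converse}.

For fixed $g$ and $n$, the vector $(g^*a_{n,u})_u$ has law $\CN(0,\|g\|^2\Sigma/F)$. Maximizing separately at each sample gives $G_\cS\le\Gamma$.

Finally, fix $g$ and $s$. The Gaussian vector $A_s^*g$ has a covariance of trace $\|g\|^2$. The rows of $A_s$ are independent and centered, and $\E A_s^*A_s=I$ because the $\phi_n$ are orthonormal. Hence
\[
\E|g^*A_sx|^2=\sum_f|g_f|^2\,\E|(A_sx)_f|^2\le b\|x\|^2,\qquad b=\|g\|_\infty^2,
\]
so the covariance has norm at most $b$. For $0<p<1$, the inequality $-\ln(1-z)\le z/(1-z)$ now gives
\[
\ln\E\exp\Big(\frac pb\|A_s^*g\|^2\Big)\le\frac{p\|g\|^2}{b(1-p)} .
\]
Summing the exponential moments over $\cS$ and using Jensen's inequality,
\[
\E\Big[\max_{s\in\cS}\|A_s^*g\|^2\Bigm|g\Big]\le\inf_{0<p<1}\Big(\frac{b\ln|\cS|}p+\frac{\|g\|^2}{1-p}\Big)=\big(\|g\|+\sqrt{b\ln|\cS|}\big)^2 .
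\]
Since $\E\|g\|^2=F$ and $\E b\le1+\ln F$, Minkowski's inequality completes the proof.

\section{Proof of Theorem~\ref{thm:matched}}\label{app:matched}

Assume $\|\Delta\|=1$ and fix $n$. The vectors $(a_{n,u})_u$ have joint covariance $\Sigma\otimes I/F$. Their components orthogonal to $\Delta$ are therefore centered and independent of $(\Delta^*a_{n,u})_u$, which determines $s_n$ and $x_n$. Since $\E\max_u|\Delta^*a_{n,u}|^2=\Gamma/F$, we obtain
\[
\E[a_{n,s_n}x_n]=\Delta/F,\qquad\E|x_n|^2=1/(F\Gamma).
\]
Summing over $n$ proves the first claim.

Since $A_sx=A_sA_s^*\Delta/\Gamma$, its variance is at most $c(F,\Sigma)=\Gamma^{-2}\E\max_s\|A_s\|^4<\infty$. Given the updates, the errors $A_sx-\Delta$ of different devices are independent and centered. Together with \eqref{eq:noise}, this gives the bound on $D$. The limit follows from Theorem~\ref{thm:converse}.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

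Assume $\|\Delta\|=1$. Put $\eta=\varepsilon/4$, and assume $F\ge8/\eta$. The letter $K$ denotes constants that depend only on $\eta$ and may change from line to line.

A stage starts with the samples in $R_k$ unassigned. It assigns those in $\cT=R_k\setminus R_{k-t}$, where $t=\lceil\alpha k\rceil$ and $R_0=\emptyset$. Note that $k-t\ge k/2$ for $k\ge2$. The number of stages is at most $F$, and at most $1+\alpha^{-1}\ln F\le2\ell/\alpha$. Give each stage its own group of $V$ ports, where
\[
V=\Big\lfloor\frac{\alpha U}{2\ell}\Big\rfloor,\qquad\tau=\ln\frac V{C_2\ell^5}=\Lambda-O(1).
\]
Taking $C_\varepsilon$ large makes $\tau$ as large as we need.

The triple used at a stage will depend only on $\Delta$ and on the earlier groups. Lemma~\ref{lem:stage} thus applies conditionally on those groups, and all stages succeed with probability at least $1-(FU)^{-5}$. We work on this event and list the columns in the order in which they are assigned.

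\emph{Phase 1: collecting the gain.} Run the following stage as long as $k>\eta F$. Let $B$ hold the columns chosen so far, and put $\Pi=I-\Delta\Delta^*$ and $\tilde B=\Pi B$. By induction, $\tilde B$ is injective. Use the $k$-admissible triple
\[
q=\Delta,\qquad\cZ=\Delta^\perp\cap(\ran\tilde B)^\perp,\qquad Y=2^{-1/2}\big[\tilde B^+/\xi(\tilde B)^{1/2};\ \Pi\big].
\]
By \eqref{eq:stage}, $\|\Pi A\|^2\le544$ and $\|\tilde B^+\Pi A\|^2\le544\,\xi(\tilde B)$. The projection of $\Pi A$ onto $(\ran\tilde B)^\perp$ is $\Pi_\cZ A$, whose squared singular values are at least $k/(64F)$. Lemma~\ref{lem:update}, applied to $\tilde B$ and $\Pi A$, shows that injectivity is preserved and that $\xi(\tilde B)$ grows by a factor of at most $2^{18}$.

This phase has at most $1+\alpha^{-1}\ln(1/\eta)$ stages and ends with $\eta F/2<k\le\eta F$. At its end, with $g=B^*\Delta$,
\begin{equation}\label{eq:phase1}
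\|\tilde B\|\le K,\qquad\|B^+\|\le\|\tilde B^+\|\le K,\qquad\|g\|^2\ge(1-\eta)\tau\ge1 .
\end{equation}
Here $\|B^+\|\le\|\tilde B^+\|$ because $\|Bz\|\ge\|\tilde Bz\|$ for all $z$. Put $x^{(1)}=g/\|g\|^2$ and $v=\Delta-Bx^{(1)}$. Since $B=\Delta g^*+\tilde B$, we have $v=-\tilde Bx^{(1)}\ne0$, and
\begin{equation}\label{eq:x1}
\|x^{(1)}\|\le((1-\eta)\tau)^{-1/2},\qquad\|v\|\le K/\|g\|\le K\tau^{-1/2}.
\end{equation}

We also need a fixed fraction of $v$ to lie outside $\ran B$. Let $\cW=(\ran B)^\perp$. For every $z$, we have $\|\Delta-Bz\|^2=|1-g^*z|^2+\|\tilde Bz\|^2$. By \eqref{eq:phase1},
\[
1\le|1-g^*z|+K\|g\|\,\|\tilde Bz\|\le(1+K\|g\|)\,\|\Delta-Bz\| .
\]
Minimizing over $z$ and using \eqref{eq:x1} gives
\begin{equation}\label{eq:angle}
\|\Pi_\cW v\|=\|\Pi_\cW\Delta\|\ge\frac1{K\|g\|}\ge\frac{\|v\|}K .
\end{equation}

\emph{Phase 2: making the residual negligible.} Run one stage with $q=v/\|v\|$, with $Y=I-qq^*$, and with any $(k-1)$-dimensional subspace $\cZ\subseteq\cW\cap q^\perp$. Write the new columns as
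\[
A=qc^*+YA,\qquad c=A^*q .
\]
By \eqref{eq:stage}, $\|c\|^2\ge\alpha\eta\tau/2$ and $\|YA\|\le17$. Put $x^{(2)}=\|v\|c/\|c\|^2$ and $v'=v-Ax^{(2)}=-YAx^{(2)}$. Then
\begin{equation}\label{eq:x2}
\|x^{(2)}\|\le K/\tau,\qquad\|v'\|\le K/\tau .
\end{equation}

Although $c$ is large, it does not harm the conditioning. Let $X=\Pi_\cW A$. Since $\cZ\subseteq\cW$, \eqref{eq:stage} shows that $X$ is injective with $\|X^+\|\le K$. The identity
\[
(\Pi_\cW q)\,c^*X^+=XX^+-\Pi_\cW YAX^+
\]
and \eqref{eq:angle} give $\|c^*X^+\|\le K$. Hence $\|AX^+\|\le K$. By \eqref{eq:update} and \eqref{eq:phase1}, the matrix $B_0=[B,A]$ satisfies
\begin{equation}\label{eq:B0}
\|B_0^+\|\le K,\qquad\xi(B_0)\le K .
\end{equation}
There remain $k_0\ge\eta F/4$ unassigned samples.

\emph{Phase 3: removing the residual exactly.} For $j=0,1,\dots$, suppose that $B_j$ is injective and that $k_j\ge1$ samples remain. Put
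\[
\cW_j=(\ran B_j)^\perp,\qquad r_j=\Pi_{\cW_j}v' .
\]
Choose a unit vector $q\in\cW_j$ with $r_j=\|r_j\|q$. Run a stage with this $q$, with $\cZ=\cW_j\cap q^\perp$, and with $Y=B_j^+/\xi(B_j)^{1/2}$. The triple is $k_j$-admissible because $B_j^+$ vanishes on $\cW_j$. Let $A$ hold the new columns, and put $B_{j+1}=[B_j,A]$ and
\[
X=\Pi_{\cW_j}A=qc^*+\Pi_\cZ A,\qquad c=A^*q .
\]
The squared singular values of $X$ are at least $k_j/(64F)$. This follows from the second part of \eqref{eq:stage} if $k_j\ge2$, and from the first part if $k_j=1$. Thus Lemma~\ref{lem:update} applies; let $E_j$ be its matrix $E$. Since $k_j\ge2^{-j}k_0$, \eqref{eq:growth} and \eqref{eq:B0} give
\begin{equation}\label{eq:Ej}
\|E_j\|^2\le K\,2^{19j}.
\end{equation}

The norm $\|r_{j+1}\|$ is the distance from $r_j$ to $\ran X$. With $z=\|r_j\|c/\|c\|^2$, we have $r_j-Xz=-\Pi_\cZ Az$. So \eqref{eq:stage} gives
\begin{equation}\label{eq:rj}
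\|r_{j+1}\|^2\le\frac{5k_j}F\cdot\frac{\|r_j\|^2}{\|c\|^2}\le\frac5{\alpha\tau}\|r_j\|^2\le2^{-21}\|r_j\|^2
\end{equation}
once $\tau\ge5\cdot2^{21}/\alpha$.

After $J$ stages no sample remains, and $B_J$ is square and invertible. Put $x^{(3)}=B_J^{-1}v'$. We have $E_jv'=E_jr_j$. Iterating \eqref{eq:update} and using \eqref{eq:x2}--\eqref{eq:rj},
\[
\|x^{(3)}\|\le\|B_0^+v'\|+\sum_{j<J}\|E_j\|\,\|r_j\|\le K\|v'\|\Big(1+\sum_{j\ge0}2^{-j}\Big)\le K/\tau .
\]

\emph{The energy bound.} Pad $x^{(1)}$ and $x^{(2)}$ with zeros outside their own samples, and put $x=x^{(1)}+x^{(2)}+x^{(3)}$. Then
\[
B_Jx=(\Delta-v)+(v-v')+v'=\Delta .
\]
The matrix $B_J$ has one column for each sample, so it equals some $A_s$ up to the order of its columns. For large $\Lambda$,
\[
\|x\|^2\le\frac1\tau\Big((1-\eta)^{-1/2}+K\tau^{-1/2}\Big)^2\le\frac{1+\varepsilon/2}\Lambda .
\]
This proves the probability statement. For later use, note that
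\begin{equation}\label{eq:poly}
\|A_s^{-1}\|\le(F\xi(B_J))^{1/2}\le(KF2^{18J})^{1/2}\le F^{C_3}
\end{equation}
for an absolute $C_3$, provided that $F\ge C_\varepsilon$.

\emph{The failure event.} Put $Z_u=F\min_f|h_{u,f}|^2$. Constant patterns give $\cE(\Delta)\le F/\max_uZ_u$. The $Z_u$ are independent, and
\begin{equation}\label{eq:small}
\Pr[Z_u<z]\le2z .
\end{equation}
Using three ports, we obtain $\E\,\cE(\Delta)^2\le F^2(4+\int_4^\infty8z^{-3/2}dz)=12F^2$. By Cauchy--Schwarz, the failure event contributes at most $\sqrt{12}\,F(FU)^{-5/2}$ to the mean. Since $U\ge e^\Lambda$, this is at most $\varepsilon/(2\Lambda)$ for large $\Lambda$. This proves \eqref{eq:main}, and \eqref{eq:noise} gives the bound on $D$.

\section{Proof of Corollary~\ref{cor:opt}}\label{app:cor}

In both cases, Theorem~\ref{thm:converse} gives
\[
D\ge\big(1+\sqrt{\rho(1+\ln U)}\big)^{-2}=\frac{1-o(1)}{\rho\ln U}.
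\]
In case (a), $\Lambda=(1-o(1))\ln U$, and Theorem~\ref{thm:exact} gives the matching upper bound.

In case (b), fix $\varepsilon$ and a unit vector $\Delta$. Put $\delta=F^{-C_3-1}/\ell$, and use only the $U'$ ports with $|\mu_u|\le\delta$. These do not include port $1$. The function $J_0$ is $1$-Lipschitz and vanishes at $2.404\ldots<2\pi W$. Hence $U'\ge\delta(U-1)/(2\pi W)-1$, so $\ln U'=(1-o(1))\ln U$.

Apply Appendix~\ref{app:exact} to the independent vectors $\zeta_u$ of these ports. Except with probability $(FU')^{-5}$, it gives a pattern whose matrix $A'$, built from the $\zeta_u$, satisfies \eqref{eq:poly} and
\[
\|(A')^{-1}\Delta\|^2\le\frac{1+\varepsilon+o(1)}{\ln U}.
\]
Except with probability $(FU)^{-5}$, we have $|\zeta_{u,f}|^2\le6\ell$ for all $u$ and $f$. Then $|h_{u,f}-\zeta_{u,f}|\le2\delta\sqrt{6\ell}$ on the ports in use. The true matrix $A_s$ of the same pattern therefore satisfies
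\[
\|(A')^{-1}\|\,\|A_s-A'\|\le F^{C_3}\cdot2\delta\sqrt{6\ell F}=o(1).
\]
A Neumann series gives $\|A_s^{-1}\Delta\|\le(1+o(1))\|(A')^{-1}\Delta\|$.

Given $\zeta_1$, the coefficients $h_{u,f}$ of the ports in use are independent and have densities at most $2/\pi$. So \eqref{eq:small} holds conditionally, and $\E\,\cE(\Delta)^2\le12F^2$ as before. The failure events thus contribute $o(1/\ln U)$ to the mean. Since $\varepsilon$ is arbitrary, $\E\,\cE(\Delta)\le(1+o(1))/\ln U$, uniformly in $\Delta$. Now apply \eqref{eq:noise}.

\end{document}
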